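# A Note on the Approximation Threshold of Maximum k-Subset Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Maximum $k$-Subset Intersection (MSI) problem we receive $m$ subsets of an $n$-element set and must pick $k$ of them with as many common elements as possible. Let $N=m+n$, fix $0<\epsilon<1$, and assume that no probabilistic algorithm decides SAT instances of size $\sigma$ in time $2^{\sigma^\epsilon}$. Xavier [20] showed that MSI then has no polynomial time approximation with ratio $1/N^{\epsilon'}$, for some $\epsilon'>0$. Under the same assumption we rule out the ratio $(\log N)^\kappa/N$, where $\kappa=1+12(1-\epsilon)/\epsilon^2$. If the assumption holds for every $\epsilon<1$, this excludes the ratio $(\log N)^{1+\eta}/N$ for every $\eta>0$. The exponent is then optimal, since a simple algorithm achieves $(\log N)/N$.

**Key Words:** Hardness of approximation, Subset intersection, Multiplicity codes, Polynomial method

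## 1 Introduction

An instance of the Maximum $k$-Subset Intersection (MSI) problem consists of subsets $S_1,\dots,S_m$ of a set $E$ with $n$ elements, and a positive integer $k\le m$. A solution is a choice of exactly $k$ subsets, and its value is the size of their intersection. We write OPT for the largest value and $N=m+n$ for the size of the instance. An algorithm has ratio $\alpha$ if it returns a solution of value at least $\alpha\cdot\mathrm{OPT}$, with probability at least $2/3$ if it is randomized. Ratios are required only for large instances, and logarithms are in base 2.

Clifford and Popa [5] asked about the complexity of MSI. Xavier [20] gave a ratio-preserving reduction to it from the Maximum Edge Biclique (MEB) problem. He combined it with a theorem of Ambühl, Mastrolilli and Svensson [1], which rests on Khot's quasi-random PCP [11]. The result uses the following assumption, for a constant $0<\epsilon<1$.

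**Assumption $\mathrm H(\epsilon)$.** No probabilistic algorithm decides SAT instances of size $\sigma$ in time $2^{\sigma^\epsilon}$.

**Theorem 1 (Xavier [20])** *If $\mathrm H(\epsilon)$ holds, then for some $\epsilon'=\epsilon'(\epsilon)>0$ no polynomial time algorithm for MSI has ratio $1/N^{\epsilon'}$.*

Larger gaps were later obtained from other assumptions. Bhangale et al. [3] used a strengthened Unique Games Conjecture, and Manurangsi [14] used the Small Set Expansion Hypothesis, each together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Their results exclude the ratio $1/N^{1-\eta}$ for MEB, and hence for MSI, for every $\eta>0$. These are the largest gaps for MSI that we know of in the literature. With $k$ as a parameter, inapproximability was proved by Lin [13] and by Bukh, Karthik and Narayanan [4].

We keep the assumption of Theorem 1 and show (Theorem 9) that it excludes the ratio

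$$\frac{(\log N)^{\kappa}}{N},\qquad \kappa=1+\frac{12(1-\epsilon)}{\epsilon^2}.$$

The ratio $(\log N)/N$ is achievable, so this bound is tight up to a polylogarithmic factor.

The statement that $\mathrm H(\epsilon)$ holds for all $\epsilon<1$ is the randomized form of the Satisfiability Hypothesis of Stearns and Hunt [18]. Under it we obtain the exact exponent of the logarithm, which is 1 (Corollary 10). We do not assume the Exponential Time Hypothesis, whose recently announced refutations leave the Satisfiability Hypothesis open [15]. Our reduction is randomized and takes subexponential time, so it does not prove NP-hardness.

The reduction starts directly from SAT and does not use the PCP theorem. We express a formula as a system of differential equations over a finite field. From the system we build sets that record the derivatives of a polynomial along an affine subspace. If many of these sets have a small union, the system has an approximate power series solution, and this yields a satisfying assignment. Random sampling then turns small unions into large intersections.

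Several ingredients come from earlier work.

- Routing, low-degree extension and testing for zeros on a grid are standard tools from short PCPs [16, 2].
- Lemma 4 is a variant of the expansion theorem for multiplicity codes of Kalev and Ta-Shma [9], which builds on [6, 12]. Lemmas 3 and 4 adapt their method. Multiplicity codes also appear in a recent hardness proof for the Shortest Vector Problem [21].
- Deducing that a gradient vanishes from vanishing in many directions is the key step in the proofs of the joints theorem [7, 10, 17].
- The Taylor map in Lemma 5 is classical in differential algebra.
- The approximation algorithm is an instance of Halldórsson's partitioning method [8].

Section 2 contains the algebraic lemmas. Section 3 uses them to create a gap for unions of sets. Section 4 transfers the gap to MSI and gives the matching algorithm.

## 2 Algebraic Results

By a *formula of size $\nu$* we mean a CNF formula with at most $\nu$ variables and at most $\nu$ clauses, where each clause has one to three literals on distinct variables and each variable occurs in at most three clauses. A SAT instance of size $\sigma$ can be converted in polynomial time into an equisatisfiable formula of size $\nu=O(\sigma)$ [19].

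Fix an integer constant $c\ge2$, and assume throughout that $\nu$ is large. Put

$$h=\lceil\nu^{1/c}\rceil,\qquad d=4ch,\qquad \Theta=4cd,\qquad r=\lceil\log^2\nu\rceil,\qquad \Delta=5r\Theta .$$

Let $p$ be a prime with $4\Delta d<p\le 8\Delta d$, and let $\mathbb F=\mathbb F_p$. Note that $p=\nu^{2/c+o(1)}$. The letter $K$ denotes an extension field of $\mathbb F$, and $e_t$ denotes the $t$-th unit vector.

A *differential polynomial* in $\ell$ unknowns is a polynomial $G$ in the variables $z_1,\dots,z_c$ and $X_{i,\beta}$, where $i\in[\ell]$ and $\beta\in\mathbb N^c$. Its *order* is the largest $|\beta|$ that occurs, and its *degree* is its total degree in all variables. For $P\in K[z]^\ell$, let $G[P]\in K[z]$ be the result of substituting $\partial^\beta P_i$ for $X_{i,\beta}$. If $\deg P\le d$, then $\deg G[P]\le d\deg G$.

Let $D_t$ be the derivation that acts as $\partial/\partial z_t$ on the $z$ variables and sends $X_{i,\beta}$ to $X_{i,\beta+e_t}$. It raises the order by at most one, does not raise the degree, and satisfies $(D_tG)[P]=\partial_t(G[P])$.

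A *local solution* of a set $\Sigma$ of differential polynomials consists of a field $K$, a point $z_0\in K^c$ and a tuple $P\in K[z]^\ell$ such that $G[P]\in\mathfrak m^\Theta$ for all $G\in\Sigma$. Here $\mathfrak m$ is the ideal of polynomials that vanish at $z_0$.

**Lemma 2** *Given a formula $\varphi$ of size $\nu$, a randomized polynomial time algorithm either aborts, which happens with probability $o(1)$, or outputs a set $\Sigma$ of differential polynomials over $\mathbb F$. They have $\ell=O(h^2)$ unknowns, order at most 1 and degree at most $d$, and the following hold.*

1. *If $\varphi$ is satisfiable, some $P\in\mathbb F[z]^\ell$ of degree at most $d$ has $G[P]=0$ for all $G\in\Sigma$.*
2. *If $\Sigma$ has a local solution, then $\varphi$ is satisfiable.*

**Proof.** Place the variables and clauses at independent uniform points of the grid $\Gamma=\{0,\dots,h-1\}^c\subseteq\mathbb F^c$. Consider an occurrence $o$ of a variable placed at $y$ in a clause placed at $y'$. Define

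$$y^t(o)=(y'_1,\dots,y'_t,y_{t+1},\dots,y_c),\qquad 0\le t\le c.$$

For $t\in[c]$, let $L_t(o)$ be the grid line in direction $e_t$ that contains $y^{t-1}(o)$ and $y^t(o)$.

The occurrences are the edges of a bipartite graph of maximum degree at most 3, so they split into three matchings, each of size at most $h^c$. For a fixed matching and a fixed $t$, the lines $L_t(o)$ are independent and uniform among $h^{c-1}$ lines. By the Chernoff bound, the matching uses a given line more than $2h$ times with probability at most $e^{-h/3}$. Hence, with probability $1-o(1)$, every line is used by at most $6h$ occurrences. Abort otherwise. On each line, give the occurrences distinct numbers in $[6h]$, and let $s_t(o)$ be the number of $o$ on $L_t(o)$.

Introduce unknowns $A_{t,s}$ for $t\in[c]$ and $s\in[6h]$. Attach the following polynomials to grid points:

- $A_{t,s_t(o)}-A_{t+1,s_{t+1}(o)}$ to $y^t(o)$, for each occurrence $o$ and $1\le t<c$;
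- $A_{1,s_1(o)}-A_{1,s_1(o')}$ to the position of a variable, for each pair $o,o'$ of its occurrences;
- $\prod_o(A_{c,s_c(o)}-b_o)$ to the position of a clause, where $o$ ranges over its occurrences, and $b_o$ is 1 for a positive literal and 0 for a negative one.

At most $6ch$ occurrences use lines through a given point, so each point receives $O(h)$ polynomials. Pad these lists with zeros to a common length and interpolate their coefficients. This gives $O(h)$ polynomials $G_j(z,A)$, of degree less than $h$ in each $z_t$ and at most 3 in $A$, such that $G_j(y,A)$ is the $j$-th polynomial attached to $y\in\Gamma$.

Let $Z(x)=\prod_{i=0}^{h-1}(x-i)$. Introduce unknowns $W_{j,t}$ and the equations

$$\partial_tA_{t,s}=0,\qquad G_j(z,A)-\sum_{t=1}^cZ(z_t)W_{j,t}=0. \tag{1}$$

For each unknown $B$ introduced so far and each $t\in[c]$, add unknowns $B_{t,1},\dots,B_{t,d}$ and the equations

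$$\partial_tB=B_{t,1},\qquad \partial_tB_{t,i}=B_{t,i+1}\quad(1\le i<d),\qquad \partial_tB_{t,d}=0. \tag{2}$$

The set $\Sigma$ consists of (1) and (2), written as differential polynomials. It has $O(hd)=O(h^2)$ unknowns and the stated order and degree.

Suppose that $\varphi$ has a satisfying assignment. Choose $A_{t,s}$ independent of $z_t$ and of degree less than $h$ in each other variable, as follows. On each grid line in direction $e_t$, it equals the value of the variable whose occurrence has number $s$ on that line, or 0 if there is none. Then $G_j(z,A(z))$ has degree at most $d$ and vanishes on $\Gamma$. Divide it by $Z(z_1),\dots,Z(z_c)$. The remainder has individual degrees less than $h$ and vanishes on $\Gamma$, so it is zero. Take the quotients as the $W_{j,t}$, and set $B_{t,i}=\partial_t^iB$. This proves part 1.

Now take a local solution, and let $B$ be one of the $A_{t,s}$ or $W_{j,t}$. By (2), $\partial_t^{d+1}B\in\mathfrak m^{\Theta-d}$ for every $t$. Since $p>\Theta$, the coefficient of $(z-z_0)^\beta$ in $B$ is zero whenever $|\beta|\le\Theta$ and some $\beta_t>d$. Delete from each such $B$ the terms with $|\beta|>\Theta$. The resulting polynomials have degree at most $cd$ and still satisfy (1) modulo $\mathfrak m^\Theta$. The left sides of (1) now have degree at most $ch+3cd<\Theta$, so they are zero.

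Thus $A_{t,s}$ is constant along lines in direction $e_t$, and each attached polynomial vanishes at its grid point. Every variable of $\varphi$ therefore has one value in $K$, which is carried along the routes of all its occurrences. Every clause has an occurrence $o$ with value $b_o$. Setting a variable to true exactly when its value is 1 satisfies $\varphi$. ∎

In the next lemma, each point of a finite set $U$ assigns a value in $\mathbb F$ to every variable. Polynomials over $K$ then define functions from $U$ to $K$.

**Lemma 3** *Let $0<|U|<2^{r-2}$, and let $V_0,\dots,V_{r-1}$ be disjoint finite sets of variables. There are an index $1\le j\le r-2$, a field $K$, and polynomials $Q$ and $F_x$ $(x\in V_{j+1})$ over $K$, of degree at most $2r$ in the variables $V_0\cup\dots\cup V_j$, such that $Q$ is nonzero at some point of $U$ and*

$$Qx=F_x\ \text{ on } U\qquad\text{for every }x\in V_{j+1}.$$

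**Proof.** Let $K$ be the field of rational functions over $\mathbb F$ in indeterminates $\lambda_x$, one for each variable $x$. Put $Y_i=\sum_{x\in V_i}\lambda_xx$. The $2^{r-2}$ multilinear monomials in $Y_2,\dots,Y_{r-1}$ are linearly dependent over $K$ as functions on $U$. Take the least $j\ge1$ for which the multilinear monomials in $Y_2,\dots,Y_{j+1}$ are dependent. A nontrivial dependence has the form

$$Q_1Y_{j+1}=Q_0\quad\text{on }U,$$

where $Q_0$ and $Q_1$ are multilinear in $Y_2,\dots,Y_j$. If $Q_1$ vanished on $U$, so would $Q_0$, and the dependence would be trivial by the choice of $j$. Hence $Q_1$ is nonzero somewhere on $U$.

Regard $Q_0$ and $Q_1$ as polynomials in the original variables. Fix $x\in V_{j+1}$, and let a dot denote $\partial/\partial\lambda_x$ applied to coefficients. This operation commutes with evaluation on $U$, because the variables take values in $\mathbb F$. Hence $Q_1x+\dot Q_1Y_{j+1}=\dot Q_0$ on $U$. Multiplying by $Q_1$ gives

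$$Q_1^2\,x=Q_1\dot Q_0-\dot Q_1Q_0\quad\text{on }U.$$

Take $Q=Q_1^2$, and let $F_x$ be the right side. ∎

Let $f$ be a polynomial in $\tau_1,\dots,\tau_a$ with coefficients in a finite-dimensional $\mathbb F$-vector space. Define

$$J(f)=\Big\{\big(\tau,(\partial^\alpha f(\tau))_{\alpha\in\{0,\dots,r\}^a}\big):\tau\in\mathbb F^a\Big\}.$$

**Lemma 4** *Let $\mathcal F$ be a set of $M$ such polynomials, with a common coefficient space and degree at most $d$. If $Mp<2^{r-2}$, then $\left|\bigcup_{f\in\mathcal F}J(f)\right|\ge M(p-2rd)^a$.*

**Proof.** First let $a=1$ and $M\ge1$. Apply Lemma 3 to $U=\bigcup_fJ(f)$, where $V_i$ consists of the coordinates of the $i$-th derivative and $V_0$ also contains $\tau$. For every $f\in\mathcal F$ and each coordinate $f_i$ of $f$, we get

$$Q[f]\,f_i^{(j+1)}=F_i[f] \tag{3}$$

at all points of $\mathbb F$. Here $Q$ and $F_i$ involve only derivatives of order at most $j$. Both sides have degree at most $(2r+1)d<p$, so (3) is a polynomial identity.

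For some $g\in\mathcal F$, the polynomial $Q[g]$ is nonzero. It is then nonzero at $p-2rd$ or more points $\tau_0\in\mathbb F$. Suppose that $J(f)$ and $J(g)$ have the same point over such a $\tau_0$. Differentiating (3) $l$ times expresses $Q[f]f_i^{(j+1+l)}$ in terms of $\tau$ and derivatives of order at most $j+l$, by a formula that does not depend on $f$. By induction, all derivatives of $f$ and $g$ agree at $\tau_0$. Since $d<p$, we get $f=g$. So $J(g)$ has at least $p-2rd$ points that lie in no other $J(f)$. Remove $g$ and use induction on $M$.

For $a>1$, regard each $f$ as a polynomial in $\tau_1$ whose coefficients are polynomials in the other variables. The first case gives at least $M(p-2rd)$ distinct pairs

$$\big(\tau_1,\ (\partial_1^if(\tau_1,\cdot))_{0\le i\le r}\big).$$

For each fixed $\tau_1$, the second entries form a set of at most $M$ vector-valued polynomials in $a-1$ variables. Apply induction on $a$ to each of these sets and sum over $\tau_1$. ∎

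The last lemma of this section obtains a local solution from a small set of derivative values.

**Lemma 5** *Let $\Sigma$ be as in Lemma 2. Let $0<|U|<2^{r-2}$, where each point of $U$ assigns values in $\mathbb F$ to $z$ and to all $X_{i,\beta}$ with $|\beta|\le r$. Suppose that:*

*(a) every member of $\Sigma$ vanishes on $U$;*

*(b) if a differential polynomial $G$ over any $K$ has order at most $r-1$, has degree at most $\Delta$ and vanishes on $U$, then $D_1G,\dots,D_cG$ vanish on $U$.*

*Then $\Sigma$ has a local solution.*

**Proof.** Apply Lemma 3 with the variables grouped by order and $z$ placed in $V_0$. We obtain $1\le j\le r-2$ and relations

$$QX_{i,\gamma}=F_{i,\gamma}\quad\text{on }U\qquad(|\gamma|=j+1). \tag{4}$$

Let $U'$ be the nonempty subset of $U$ on which $Q\neq0$, and fix $u_0\in U'$. The elements of the ring

$$\mathcal A=K[z,\ X_{i,\beta}:|\beta|\le j][1/Q]$$

define functions on $U'$. Define $K$-derivations $\nabla_1,\dots,\nabla_c$ of $\mathcal A$ by letting $\nabla_t$ act as $\partial/\partial z_t$ on the $z$ variables and setting

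$$\nabla_tX_{i,\beta}=\begin{cases}X_{i,\beta+e_t}&\text{if }|\beta|<j,\\ F_{i,\beta+e_t}/Q&\text{if }|\beta|=j.\end{cases}$$

By (4), $\nabla_tG=D_tG$ on $U'$ for every polynomial $G$ of order at most $j$.

A *word* is a composition, possibly empty, of these derivations. Let $I$ be the set of $g\in\mathcal A$ such that $(wg)(u_0)=0$ for every word $w$ of length at most $\Theta$. By the Leibniz rule, $I$ is an ideal. Say that $g$ has *height at most $\xi$* if it can be written as $G/Q^l$ with $\deg G\le\xi$.

*Claim 1. If $g$ has height at most $r\Theta$ and vanishes on $U'$, then $g\in I$.*

For a polynomial $G$, the element $Q\nabla_tG$ is a polynomial of degree at most $\deg G+2r$. The formula

$$\nabla_t\Big(\frac G{Q^l}\Big)=\frac{Q\,(Q\nabla_tG)-l\,G\,(Q\nabla_tQ)}{Q^{l+2}} \tag{5}$$

shows that $\nabla_t$ increases the height by at most $4r$.

Suppose that $g=G/Q^l$ vanishes on $U'$ and that $\deg G+2r\le\Delta$. Then $QG$ vanishes on all of $U$, and by (b) so does $D_t(QG)$. The quotient rule applied to $g=QG/Q^{l+1}$ shows that $\nabla_tg$ vanishes on $U'$. Since $r\Theta+4r\Theta=\Delta$, this step can be applied $\Theta$ times, which proves the claim.

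As $j\ge1$, we have $\Sigma\subseteq\mathcal A$. Claim 1 and (a) give $\Sigma\subseteq I$.

*Claim 2. Each commutator $\nabla_s\nabla_t-\nabla_t\nabla_s$ maps $\mathcal A$ into $I$.*

The commutator is a derivation and it annihilates the $z$ variables. It is therefore enough to consider the generators $X_{i,\beta}$. We show that

$$\nabla_s\nabla_tX_{i,\beta}=X_{i,\beta+e_s+e_t}\quad\text{on }U'. \tag{6}$$

For $|\beta|<j$, this holds because $\nabla_s$ and $D_s$ agree on $U'$ when applied to $X_{i,\beta+e_t}$. For $|\beta|=j$, put $\gamma=\beta+e_t$ and apply (b) to $QX_{i,\gamma}-F_{i,\gamma}$. On $U'$ this gives

$$X_{i,\gamma+e_s}=\frac{D_sF_{i,\gamma}-X_{i,\gamma}D_sQ}{Q}=\nabla_s\Big(\frac{F_{i,\gamma}}Q\Big),$$

which is (6).

The right side of (6) is symmetric in $s$ and $t$, so the commutator applied to $X_{i,\beta}$ vanishes on $U'$. By (5), both of its terms can be written with denominator $Q^4$ and a numerator of degree at most $8r+1\le r\Theta$. Claim 1 now proves Claim 2.

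By Claim 2, exchanging two adjacent letters in a word $w$ of length at most $\Theta$ does not change $(wg)(u_0)$, for any $g\in\mathcal A$. Let $z_0$ be the value of $z$ at $u_0$, and define

$$\mathcal T(g)=\sum_{|\beta|\le\Theta}\frac{(\nabla_1^{\beta_1}\cdots\nabla_c^{\beta_c}g)(u_0)}{\beta!}\,(z-z_0)^\beta .$$

The factorials are invertible because $p>\Theta$. By the Leibniz rule, $\mathcal T$ is a $K$-algebra homomorphism modulo $\mathfrak m^{\Theta+1}$. It fixes each $z_t$ and sends $I$ to zero. Since the order of the letters does not matter,

$$\mathcal T(\nabla_tg)\equiv\partial_t\mathcal T(g)\pmod{\mathfrak m^\Theta}.$$

Put $P_i=\mathcal T(X_{i,0})$. Then $\partial_tP_i\equiv\mathcal T(X_{i,e_t})$ modulo $\mathfrak m^\Theta$. Every $G\in\Sigma$ has order at most 1, so $G[P]\equiv\mathcal T(G)=0$ modulo $\mathfrak m^\Theta$. ∎

## 3 Hardness Result

We now build a family of sets from $\Sigma$. If $\varphi$ is satisfiable, some of the sets overlap heavily. Otherwise, the union of any moderately sized subfamily has at least a constant fraction of the size it would have if the sets were disjoint.

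**Theorem 6** *Let $c=a+b$, where $a,b\ge1$ are integer constants, and let $R$ be an integer with $b<R\le h$. Let $\Sigma$ be the output of Lemma 2 for $\varphi$. For some $L=h^{a+2}R^b(\log\nu)^{O(1)}$, one can construct in time $2^{O(L)}$ a family of at most $2^L$ sets, each of size $p^a$, with the following properties.*

1. *If $\varphi$ is satisfiable, some $R^ap^b$ of the sets have a union of size $p^c$.*
2. *If $\varphi$ is unsatisfiable and $Mp^a<2^{r-2}$, any $M$ of the sets have a union of size at least $Mp^a/(4b^a)$.*

**Proof.** For $j\in[a]$ and $s\in[R]$, let

$$\omega_{j,s}=e_j+s\,e_{a+1}+s^2e_{a+2}+\dots+s^be_{a+b}\in\mathbb F^c,$$

and let $\mathcal W$ be the set of these $aR$ vectors. For $v\in[R]^a$, a *flat of type $v$* is a translate of the span of $\omega_{1,v_1},\dots,\omega_{a,v_a}$. Different types have different spans. So there are $R^ap^b$ flats, each with $p^a$ points. We use the following property.

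$(\ast)$ *The vectors belonging to any set of more than $b^a$ types span $\mathbb F^c$.*

Indeed, in some coordinate $j$ these types take $b+1$ distinct values. By the Vandermonde determinant, the differences of the corresponding vectors $\omega_{j,s}$ span $\langle e_{a+1},\dots,e_c\rangle$. Any one type then supplies $e_1,\dots,e_a$. In particular, $\mathcal W$ spans $\mathbb F^c$, since $R>b$.

*Construction.* For $\alpha\in\{0,\dots,r\}^{\mathcal W}$, let $\partial_{\mathcal W}^\alpha=\prod_{\omega\in\mathcal W}\partial_\omega^{\alpha_\omega}$, where $\partial_\omega$ is the derivative in direction $\omega$. The *jet* of $P\in\mathbb F[z]^\ell$ at $z\in\mathbb F^c$ is

$$\operatorname{jet}_zP=\Big(z,\ \big(\partial_{\mathcal W}^\alpha P(z)\big)_{\alpha\in\{0,\dots,r\}^{\mathcal W}}\Big).$$

Since $\mathcal W$ spans $\mathbb F^c$, a jet determines $\partial^\beta P(z)$ for all $|\beta|\le r$. A differential polynomial $G$ of order at most $r$ thus has a well-defined value at $\operatorname{jet}_zP$, namely $G[P](z)$.

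A *patch* is a set $\{\operatorname{jet}_zP:z\in H\}$, where $H$ is a flat, $\deg P\le d$, and every member of $\Sigma$ vanishes on the set. Our family consists of all distinct patches.

To list the patches over a flat $H$ of type $v$, fix $z_*\in H$ and use the coordinates $(\tau,y)$ given by

$$z=z_*+\sum_{j=1}^a\tau_j\omega_{j,v_j}+\sum_{l=1}^by_le_{a+l}.$$

Every operator in a jet has order at most $raR$. Terms of $P$ of degree greater than $raR$ in $y$ therefore do not affect the jets on $H=\{y=0\}$. It suffices to enumerate at most $\ell(d+1)^a(raR+1)^b$ coefficients in $\mathbb F$. A jet has $c+\ell(r+1)^{aR}$ coordinates. This gives the stated bounds on the number of patches and on the running time.

*Part 1.* Take the solution $P$ from Lemma 2. It defines one patch over each flat. The union of these patches is $\{\operatorname{jet}_zP:z\in\mathbb F^c\}$, which has $p^c$ elements.

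*Part 2.* Suppose that $Mp^a<2^{r-2}$ and that $M$ patches have a union of size less than $Mp^a/(4b^a)$. We show that $\varphi$ is satisfiable.

First consider those of the $M$ patches that lie over one flat $H$, of type $v$. For a patch defined by $P$, let $f(\tau)$ be the vector of restrictions to $H$ of all $\partial_{\mathcal W}^\alpha P$ such that $\alpha$ is zero on $\omega_{1,v_1},\dots,\omega_{a,v_a}$. Differentiation in $\tau_j$ is differentiation in direction $\omega_{j,v_j}$. So, up to a relabeling that does not depend on $P$, the patch is exactly $J(f)$. In particular, distinct patches give distinct $f$. By Lemma 4 and $p\ge8ard$, any $M'$ of these patches have a union of size at least

$$M'(p-2rd)^a\ge\tfrac34M'p^a\ge M'\lceil p^a/2\rceil .$$

By Hall's theorem, we can choose in each patch a subset of size $\lceil p^a/2\rceil$, called its *core*, so that the cores over $H$ are pairwise disjoint. Do this for every flat. Distinct flats of one type are disjoint, so any two cores of the same type are disjoint.

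Next we delete patches. At any moment, call a jet *rich* if it lies in the cores of more than $b^a$ remaining patches. As long as some patch has at least $p^a/4$ jets in its core that are not rich, delete it and charge one unit to each of those jets.

When a jet is first charged, it lies in at most $b^a$ remaining cores. So each jet is charged at most $b^a$ times. If all patches were deleted, the original union would have at least $Mp^a/(4b^a)$ elements, contrary to our assumption. Hence a nonempty family remains, and each of its patches contains more than $p^a/4$ rich jets.

Let $U$ be the union of the remaining patches. Then $0<|U|<2^{r-2}$, and condition (a) of Lemma 5 holds by the definition of a patch. To check (b), let $G$ have order at most $r-1$ and degree at most $\Delta$, and suppose that it vanishes on $U$. We use the Schwartz–Zippel bound: a nonzero polynomial over $K$ of degree at most $\Delta d$ has at most $\Delta d\,p^{a-1}<p^a/4$ zeros in $\mathbb F^a$.

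Consider a remaining patch, defined by $P$ over a flat $H$ of type $v$. The restriction of $G[P]$ to $H$ has degree at most $\Delta d$ and vanishes at all $p^a$ points, so it is the zero polynomial. Its derivatives along $H$ are zero as well. Therefore

$$\sum_{t=1}^c(\omega_{j,v_j})_t\,D_tG=0\quad\text{on the patch, for every }j\in[a].$$

A rich jet lies in remaining patches of more than $b^a$ different types. By $(\ast)$, every $D_tG$ vanishes at every rich jet.

For each remaining patch, the restriction of $(D_tG)[P]$ to its flat thus has more than $p^a/4$ zeros. Its degree is at most $\Delta d$, so it is the zero polynomial. Hence $D_tG$ vanishes on $U$, and (b) holds.

By Lemma 5, $\Sigma$ has a local solution. By Lemma 2, $\varphi$ is satisfiable. ∎

## 4 Inapproximability Result

We enlarge the gap of Theorem 6 by taking Cartesian products, and then pass from unions to intersections by a standard sampling argument.

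**Lemma 7** *Fix positive integers $a,b,T$ and a real number $0<\delta<1$. Put $c=a+b$, and suppose that $aT\ge c$ and*

$$\mu:=\frac{a+2}{c}+\frac{\delta b}{aT}<\delta .$$

*Given a formula $\varphi$ of size $\nu$, let $\Lambda=\lceil\nu^\delta\rceil$. A randomized algorithm running in time $2^{O(\Lambda)}$ outputs an MSI instance with $m$ distinct sets and $n=2^\Lambda+m$ elements, where*

$$m\le2^{\nu^{\mu+o(1)}}\le2^\Lambda,\qquad k=\nu^{\delta+2bT/c+o(1)} .$$

*With probability at least $0.9$, it has $\mathrm{OPT}\ge2^{\Lambda-1}$ if $\varphi$ is satisfiable, and $\mathrm{OPT}<2k$ otherwise.*

**Proof.** Let

$$R=\big\lceil4b\,(400\Lambda)^{1/(aT)}\big\rceil,\qquad k=(R^ap^b)^T,\qquad q=p^{cT}.$$

Since $aT\ge c$ and $\delta<1$, we have $b<R\le h$ for large $\nu$. Also $R^{aT}$ is within a constant factor of $\Lambda$, which gives the estimate for $k$. In particular, $kp^a=\nu^{O(1)}<2^{r-2}$.

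Apply Lemma 2 and Theorem 6, where now $L=\nu^{\mu+o(1)}$. Form all Cartesian products $A_1\times\dots\times A_T$ of patches. There are at most $2^{TL}$ of them. If $\varphi$ is satisfiable, some $k$ products have a union of size $q$.

Suppose that $\varphi$ is unsatisfiable, and take any $k$ products. For $0\le j\le T$, let $\mathcal F_j$ be the set of tuples $(u_1,\dots,u_j,A_{j+1},\dots,A_T)$ obtained from a chosen product by picking $u_i\in A_i$ for $i\le j$. Fix all entries of a tuple in $\mathcal F_{j-1}$ except the $j$-th. The possible $j$-th entries are at most $k$ distinct patches, and in $\mathcal F_j$ they are replaced by the elements of their union. Theorem 6 gives $|\mathcal F_j|\ge|\mathcal F_{j-1}|\,p^a/(4b^a)$. The union of the chosen products is $\mathcal F_T$, so its size is at least

$$k\Big(\frac{p^a}{4b^a}\Big)^T=q\Big(\frac{R^a}{4b^a}\Big)^T\ge400\Lambda q. \tag{7}$$

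Let $\Omega$ be the union of all the products, and let $\pi$ be a power of $1/2$ with $1/(200q)<\pi\le1/(100q)$. For each $x\in[2^\Lambda]$, sample a set $\Omega_x\subseteq\Omega$ by including each point with probability $\pi$, all choices being independent. For each product $A$, define

$$S_A=\{x\in[2^\Lambda]:\Omega_x\cap A=\emptyset\}.$$

If Lemma 2 aborted or there are fewer than $k$ products, use $k$ empty sets instead. The second case can occur only when $\varphi$ is unsatisfiable. Finally, add a private element to each set. This makes the sets distinct and, as $k\ge2$, changes the value of no solution. The whole construction takes time $2^{O(\Lambda)}$.

An element $x$ lies in the intersection of $k$ sets $S_A$ exactly when $\Omega_x$ avoids the union of the corresponding products. If $\varphi$ is satisfiable, each $\Omega_x$ meets the union of size $q$ with probability at most $1/100$. By Markov's inequality, $\mathrm{OPT}\ge2^{\Lambda-1}$ with probability at least $49/50$.

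If $\varphi$ is unsatisfiable, (7) shows that $\Omega_x$ avoids the union of any fixed $k$ products with probability at most $e^{-400\Lambda q\pi}\le2^{-2\Lambda}$. A union bound over the choices of $k$ sets and $2k$ elements gives

$$\Pr[\mathrm{OPT}\ge2k]\le m^k\cdot2^{2k\Lambda}\cdot2^{-4k\Lambda}\le2^{-k\Lambda}.$$

Adding the probability $o(1)$ of aborting completes the proof. ∎

For comparison with the lower bound, we record what the partitioning method of [8] gives for MSI.

**Lemma 8** *For every constant $C\ge1$, Algorithm 1 runs in polynomial time and has ratio at least $\min\{1,\ C\log N/N\}$.*

**Algorithm 1** Partition$(S_1,\dots,S_m,E,k)$

1. Let $w=\lceil2C\log N\rceil$, and split $E$ into $\lceil n/w\rceil$ blocks of size at most $w$.
2. For every subset of every block, count the sets $S_i$ that contain it.
3. Let $X$ be a largest of these subsets whose count is at least $k$.
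4. Return $k$ sets that contain $X$.

**Proof.** Each block has at most $2^w=N^{O(C)}$ subsets. The intersection of an optimal solution has at least $\mathrm{OPT}/\lceil n/w\rceil$ elements in some block, and these elements form a candidate for $X$. If $n\le w$, the algorithm is exact. Otherwise $1/\lceil n/w\rceil\ge w/(2n)\ge C\log N/N$. ∎

The main theorem follows from Lemma 7 by a choice of parameters. Its second part covers the convention in which the size of an instance is the number of entries of its incidence matrix.

**Theorem 9** *Let $0<\epsilon<1$ and assume $\mathrm H(\epsilon)$. Then no polynomial time algorithm for MSI, deterministic or randomized, has either of the following ratios:*

1. *$(\log N)^\kappa/N$, where $N=m+n$ and $\kappa=1+12(1-\epsilon)/\epsilon^2$;*
2. *$2^{(\log(mn))^\gamma}/(mn)$, for any constant $0<\gamma<1$.*

**Proof.** For part 1, let $T=\lfloor4/\epsilon\rfloor-1$ and $\theta=\epsilon/(2-\epsilon)$. Since $4/\epsilon-2<T\le(4-\epsilon)/\epsilon$, we have $\theta T>2$ and

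$$\theta+\frac{\epsilon(1-\theta)}{\theta T}<\theta+\frac{\epsilon(1-\theta)}2=\epsilon,$$

$$1+\frac{2(1-\theta)T}{\epsilon}\le1+\frac{4(1-\epsilon)(4-\epsilon)}{(2-\epsilon)\epsilon^2}<\kappa .$$

Choose $\delta<\epsilon$ close to $\epsilon$, choose $c$ large, and put $a=\lfloor\theta c\rfloor$ and $b=c-a$. By continuity, these constants can be chosen so that $a,b\ge1$ and

$$aT\ge c,\qquad \mu<\delta,\qquad \delta+2bT/c<\delta\kappa .$$

Lemma 7 then produces instances with $2^\Lambda\le N\le3\cdot2^\Lambda$ and $k=o(\Lambda^\kappa)$.

Suppose that an algorithm with ratio $(\log N)^\kappa/N$ exists. By repeating it and keeping the best solution, we may assume that it succeeds with probability at least $0.9$. If $\mathrm{OPT}\ge2^{\Lambda-1}$, a successful run returns a solution of value at least

$$\frac{(\log N)^\kappa}{N}\,2^{\Lambda-1}\ge\frac{\Lambda^\kappa}6\ge2k .$$

If $\mathrm{OPT}<2k$, no solution has this value. Comparing the returned value with $2k$ therefore decides satisfiability with probability at least $0.8$. For a SAT instance of size $\sigma$, the total time is $2^{O(\sigma^\delta)}$, which is less than $2^{\sigma^\epsilon}$ for large $\sigma$. This contradicts $\mathrm H(\epsilon)$.

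For part 2, take $\delta=\epsilon/2$ and $a=1$. Choose $c$ with $3/c<\gamma\delta/2$, put $b=c-1$, and choose $T\ge c$ with $b/T<\gamma/2$. Then $\mu<\gamma\delta$, so $m=2^{o(\Lambda^\gamma)}$. Also $2^\Lambda\le mn\le m2^{\Lambda+1}$. If $\mathrm{OPT}\ge2^{\Lambda-1}$, an algorithm with the stated ratio returns a value of at least $2^{\Lambda^\gamma}/(4m)\ge2k$. This gives the same contradiction. ∎

Since $\kappa$ tends to 1 as $\epsilon$ tends to 1, Lemma 8 and Theorem 9 determine the exponent of the logarithm.

**Corollary 10** *Assume $\mathrm H(\epsilon)$ for every $0<\epsilon<1$, and let $\lambda$ be a constant. Then MSI has a polynomial time algorithm with ratio $(\log N)^\lambda/N$ if and only if $\lambda\le1$.*
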